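# Crowdsourcing a Binary Label with Private Quality and Private Cost: The Worst-Case Value of Lotteries and Constant-Factor Mechanisms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gong and Shroff elicit the quality, effort, and data of crowd workers whose costs are known, and leave private costs as an open problem. We study the requester's optimal payoff when all four are private. The task is one balanced binary question with independent symmetric errors, and accuracy is measured against a blind guess. Workers are risk neutral, may be fined, and have independent types with known priors. Call a mechanism subsidy-free if it never offers a worker more, in expectation, than the stand-alone value of its data. For one worker whose label can be checked, we prove that subsidy-free randomized mechanisms beat deterministic ones by a worst-case factor of exactly $e$. With subsidies the factor is unbounded, even when quality and cost are independent. For any number of workers and arbitrary joint priors on quality and cost, posted menus of lotteries earn $1/9$ of the payoff of the best truthful mechanism, which may hire adaptively and pay using the ground truth. Posted scoring rules, which use no lotteries, earn $1/(7+e)$ of the subsidy-free optimum. They earn $1/(7+2e)$ of the unrestricted optimum if each cost is independent of quality and has a log-concave distribution function. With two or more workers, the posted mechanisms need no ground truth, at an arbitrarily small loss.**

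***Index Terms*—Crowdsourcing, mechanism design, moral hazard, scoring rules.**

## I. Introduction

A crowdsourcing requester buys noisy labels and combines them into an estimate. It should buy from workers who are accurate and cheap. However, a worker can misstate its accuracy and its cost, skip the work, and alter its label.

Gong and Shroff [1] remove all of these manipulations except the one concerning cost, which they assume to be known. They also find the requester's best mechanism within their family when at most one worker is assigned. They name private costs as an open problem.

With private costs, a worker's type has two dimensions, so Myerson's theory [2] no longer identifies the optimum. Known-quality auctions are not a usable benchmark either, because private quality can destroy all but a vanishing fraction of their payoff (Remark 3). Moreover, the requester may gain by offering *lotteries*, under which a worker is assigned only with some probability. We determine how large this gain can be, and use the answer to design mechanisms for a whole crowd.

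Our results concern one balanced binary question, risk-neutral workers who may be fined, and known priors that are independent across workers. The main contributions are as follows.

1) For one worker whose label can be checked, we round any subsidy-free mechanism to a deterministic one and lose at most a factor $e$. This holds for every joint prior on quality and cost, and $e$ is the best possible constant (Theorem 1).
2) With subsidies, no constant is possible, even when quality and cost are independent (Theorem 2). If the cost is independent of quality and has a log-concave distribution function, the factor is at most $2e$.
3) For any number of workers, we give posted mechanisms within a factor $9$ of the optimum. Without lotteries, the factor is $7+e$ against subsidy-free mechanisms, and $7+2e$ against all mechanisms under the condition on costs just stated (Theorem 3). Given two or more workers, they elicit quality, cost, effort, and data without ground truth, at an arbitrarily small loss (Proposition 1).

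Section II reviews related work, and Section III gives the model. Section IV relates mechanisms to menus. Section V contains the main theorems, and Section VI removes the ground truth. Section VII concludes. Proofs are in the Appendix.

## II. Related Work

### A. Quality-Aware Data Crowdsourcing

Our model extends that of [1]. Cai *et al.* [3] elicit effort from data sources with known characteristics. Porter *et al.* [4] maximize welfare when costs and success probabilities are private. Hu *et al.* [5] buy many samples from one of several sellers with private cost and quality, and obtain approximate truthfulness. Balkanski and Hartline [6] analyze posted prices under a budget when only costs are private. We know of no earlier constant-factor guarantee for the requester's payoff when quality, cost, effort, and data are all private and labels are aggregated.

### B. Simple and Randomized Mechanisms

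Lotteries can be unboundedly better than prices for selling several goods [7], [8]. Castiglioni *et al.* [9] introduced menus of randomized contracts. Guruganesh *et al.* [10] show that their advantage is unbounded when the number of actions grows. With one costly action, they show that randomized *linear* contracts gain only a constant factor over a single linear contract. Bollini *et al.* [11] study contracts with private costs and success probabilities, and find that randomization does not help for a single task. Theorems 1 and 2 show that it does help in the present model. Liu and Bernhardt [12] solve auctions with two-dimensional types when payments are restricted to equity.

We use several known ideas. Threshold arguments for sequential offers are standard [13], [14], as is discounting a menu to control changes of choice [15]. Pricing by the unit of probability appears in [7]. Our rounding measures that probability from a random baseline. Our tight example has the one-directional constraints of the FedEx problem [16]. Section VI combines the reference data of [1] with rare monitoring in the spirit of [17].

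## III. Quality-Aware Data Crowdsourcing Framework

### A. Crowdsourcing With Private Quality and Cost

*1) Data Observation:* The variable $X$ is uniform on $\{-1,1\}$. An assigned worker $i\in\{1,\dots,N\}$ may make effort at cost $c_i$. It then sees a label that equals $X$ with probability $q_i$. Errors are independent of $X$ and of each other. Without effort the worker sees nothing. In either case it may submit any label $d_i$. We measure quality by $\theta_i=2q_i-1$.

*2) Worker Types:* The type $t_i=(\theta_i,c_i)$ is private. It lies in a Borel type set contained in $\Theta_i\times[0,\bar c]$, where $\Theta_i\subset(0,1]$ is a compact interval. Types have known priors and are independent of $X$ and across workers. A worker's quality and cost may be arbitrarily correlated.

*3) Task Assignment:* Workers report their types. The requester then assigns workers one at a time, each at most once, and outputs an estimate $\hat X\in\{-1,1\}$. Its decisions may depend on the reports, on random coins, and on the labels received so far.

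*4) Rewards and Payoffs:* Worker $i$ receives a reward $r_i$, which may be negative, as in [1]. Its payoff is its expected reward minus its expected cost. The requester's payoff is

$$E[X\hat X]-\sum_i E[r_i].\tag{1}$$

Here $E[X\hat X]=2\Pr(\hat X=X)-1$ measures the gain over a blind guess. One label of quality $\theta$ is therefore worth $\theta$. This baseline differs from [1], which sets the correct probability to zero when nobody is assigned. Our ratios refer to (1).

Until Section VI, rewards may depend on $X$, which only strengthens the benchmarks. All rules are measurable, and rewards are integrable for every report and labeling strategy.

### B. Mechanism Design Objective

*Definition 1:* A mechanism is *truthful* if it is a Bayes–Nash equilibrium to report the true type, make effort when assigned, and submit the observed label, and if every type gets a nonnegative payoff by doing so.

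*Definition 2:* Let $x_i(t)$ be the probability that worker $i$ is assigned after reporting $t$. A truthful mechanism is *subsidy-free* if, for all $i$, $t$, and $\theta\in\Theta_i$, a worker of quality $\theta$ who reports $t$ and then works honestly has expected reward at most $\theta x_i(t)$.

Equivalently, a worker whose cost equals the value of its label cannot profit from honest work.

Let $\mathrm{OPT}$ be the supremum of (1) over truthful mechanisms, and let $\mathrm{OPT}_{\rm sf}$ be the supremum over subsidy-free ones. For $N=1$, let $\mathrm{DET}$ be the supremum over truthful mechanisms with $x_1(t)\in\{0,1\}$ for all $t$.

We say that a worker has *log-concave cost* if its cost is independent of its quality and $F(y)=\Pr(c\le y)$ is log-concave. This covers all log-concave densities, and also the known cost of [1]. The distribution of quality remains arbitrary.

## IV. Truthful Mechanisms as Menus

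We drop the index $i$ when discussing one worker, and write $s=\theta-c$ for its *surplus*.

*Definition 3:* An *option* is a pair $(x,L)$, where $x\in(0,1]$ and $L$ is an affine function with $L(0)\ge0$, or it is the null option $(0,0)$. Its payoff to type $(\theta,c)$ is

$$sx-L(\theta).\tag{2}$$

A *menu* is a set of options that contains the null option. It is *sure* if all its other options have $x=1$.

Here $x$ is the probability of assignment. The *margin* $L(\theta)$ is the expected stand-alone value of the label minus the expected reward. We say that the worker *yields* $L(\theta)$.

**Lemma 1:** Given a truthful mechanism, each worker's reward can be lowered by a nonnegative constant so that the following holds. The worker has a menu $\mathcal M$ in which each type $t=(\theta,c)$ has a best option $(x(t),L_t)$, and its expected reward is $\theta x(t)-L_t(\theta)$. If the mechanism is subsidy-free, all margins in $\mathcal M$ are nonnegative on $\Theta$.

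To execute a non-null option, define $b$ and $f$ by $b\theta-f\equiv\theta-L(\theta)/x$. Assign the worker with probability $x$, and in that case pay

$$b\,d\,X-f.\tag{3}$$

*Definition 4:* A *posted mechanism* gives each worker a menu whose non-null options form a compact set. It visits the workers in order and executes a best option for each reported type, with ties broken by the designer. It may stop on the basis of earlier reports and lottery outcomes. All assignments are made before any label is seen.

**Lemma 2:** In a posted mechanism, truthful behavior is a dominant strategy and gives a nonnegative payoff.

Let $\mathrm{POST}$ be the supremum of (1) over posted mechanisms, and let $\mathrm{SURE}$ be the supremum over those with sure menus.

*Remark 1:* A sure menu is described by the concave function $\pi(\theta)=\min L(\theta)$, the minimum being over its non-null options. The worker accepts when $\pi(\theta)\le s$ and earns the convex wage $\theta-\pi(\theta)$. A sure menu is thus a proper scoring rule for the correctness of the label [18], which the worker may decline.

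## V. The Requester's Optimal Payoff

### A. One Worker

Given a menu $\mathcal M$ and $z\in[0,1)$, define

$$\pi_z(\theta)=\frac1e\inf\left\{\frac{L(\theta)^+}{x-z}:(x,L)\in\mathcal M,\ x>z\right\},\tag{4}$$

where $y^+=\max(y,0)$ and $\inf\emptyset=\infty$. The next lemma holds for each type separately, which is why it needs no assumption on the prior. The parameter $\lambda$ will later be the opportunity cost of assigning a worker.

**Lemma 3:** Let $(x,L)$ be a best option in $\mathcal M$ for the type $(\theta,c)$. For every $\lambda\ge0$,

$$e\int_0^1\pi_z(\theta)\,\mathbf 1[\pi_z(\theta)\le s-\lambda]\,dz\ \ge\ (L(\theta)-2\lambda x)^+.$$

**Lemma 4:** Take a worker's menu from Lemma 1. Suppose that either the mechanism is subsidy-free and $\kappa=e$, or the worker has log-concave cost and $\kappa=2e$. For all $\lambda\ge0$ and $\delta>0$, there is a minimum $\pi$ of finitely many affine functions, each nonnegative on $\Theta\cup\{0\}$, such that

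$$E\big[\pi(\theta)\mathbf 1[\pi(\theta)\le s-\lambda]\big]\ge\frac1\kappa E\big[(L_t(\theta)-2\lambda x(t))^+\big]-\delta.$$

**Theorem 1:** Let $N=1$. For every prior,

$$\mathrm{OPT}_{\rm sf}\le e\cdot\mathrm{DET},$$

and no smaller constant is valid for all priors. If the worker has log-concave cost, then $\mathrm{OPT}\le2e\cdot\mathrm{DET}$.

**Theorem 2:** Let $N=1$. For every $K$, there is a finitely supported prior with independent quality and cost such that $\mathrm{OPT}>K\cdot\mathrm{DET}$. The assignment probabilities $0$, $1/2$, and $1$ suffice for this gap.

*Remark 2:* The example for Theorem 2 contains a high-quality type that profits from any steep contract. A deterministic requester can recover this subsidy only by keeping $\pi$ nearly linear, which prevents it from extracting the surplus of other types. With lotteries, it recovers the subsidy at $x=1$ and extracts that surplus at $x=1/2$.

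### B. Many Workers

For $\Lambda\in(0,1]$, put $\lambda=\Lambda/2$ and define the Huber function

$$H(y)=\begin{cases}y^2/(2\Lambda),&|y|\le\Lambda,\\ |y|-\lambda,&|y|>\Lambda.\end{cases}$$

It gives a bound on accuracy that separates across workers.

**Lemma 5:** Every truthful mechanism satisfies

$$E[X\hat X]\le\lambda+\sum_iE[H(\theta_i)x_i(t_i)].$$

We use two kinds of posted mechanism.

- A *single-hire mechanism* stops at the first assignment and outputs that worker's label.
- The *pooling mechanism* offers everyone the wage $H(\theta)$, through the sure menu given by the tangents of $H$ on $[0,1]$. A visited worker accepts when $c\le H(\theta)$, and we call such a type *eligible*. The mechanism stops once the assigned workers have $\sum\theta_i^2\ge\Lambda^2/6$, and it outputs the Bayes estimate.

**Lemma 6:** (a) Let $\mu\ge0$. Suppose that worker $i$, if visited, is assigned with probability $a_i$ and yields $\mu a_i+D_i$ in expectation, where $D_i\ge0$. Then the single-hire mechanism earns at least $\min\{\mu,\sum_iD_i\}$ and at least $\mu(1-e^{-\sum_i a_i})$.

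(b) Let $w_i=\min\{1,6\theta_i^2/\Lambda^2\}\,\mathbf 1[c_i\le H(\theta_i)]$. The pooling mechanism earns at least $0.145\,\Lambda\,(1-e^{-\sum_iE[w_i]})$.

**Theorem 3:** For every $N$ and all priors in Section III:

(a) $\mathrm{OPT}\le9\cdot\mathrm{POST}$;

(b) $\mathrm{OPT}_{\rm sf}\le(7+e)\cdot\mathrm{SURE}$;

(c) if all workers have log-concave costs, then $\mathrm{OPT}\le(7+2e)\cdot\mathrm{SURE}$.

By Theorem 2, no constant bounds $\mathrm{OPT}/\mathrm{SURE}$ without a restriction such as those in (b) and (c).

### C. Comparison With Other Benchmarks

*Remark 3:* The known-quality optimum cannot serve as the benchmark. Take one worker with cost $1/2$ and qualities $1/2+\eta2^k\le1$ of mass $2^{-k}$, for $k=1,\dots,M$. Before normalizing the masses, known quality gives the payoff $M\eta$. In a sure menu $\pi(\theta)/\theta$ is nonincreasing. So if type $k$ is the first to yield a positive amount, no later type yields more than $2\eta2^k$. Hence $\mathrm{DET}\le4\eta$, and $\mathrm{OPT}\le8e\eta$ by Theorem 1.

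*Remark 4:* The mechanisms of [1] have no constant guarantee even for a known cost $c\in(0,1/2)$. Take one worker with $q$ uniform on $[\underline q,1]$. Assigning it when $q\ge q_0$ costs a rent of $k(q^2-q_0^2)/2$, where $k\ge c/(\underline q(\underline q-1/2))$ [1, (10), (16)]. Writing $\delta=1-q_0$, the payoff is at most

$$\frac{\delta-k\delta^2/4}{1-\underline q}\le\frac1{k(1-\underline q)}.$$

This vanishes as $\underline q\downarrow1/2$, whereas the payoff from the wage $\theta/2$ does not.

## VI. Discussion on Reference Data

Let $N\ge2$, and run a posted mechanism on the reports. Then make each worker a *referee* independently with probability $\varepsilon$. A worker is told only its own role and contract.

A referee is always assigned. Its contract is replaced by (3) with $b=B+2\hat\theta$ and $f=\hat\theta^2$, where $\hat\theta$ is its reported quality and $B=\bar c/\min_i\min\Theta_i$. For each worker $i$, fix some $j\ne i$, and replace $X$ in the reward of $i$ by

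$$Y_i=\mathbf 1[j\text{ is a referee}]\,\frac{d_j}{\varepsilon\hat\theta_j}.$$

The estimate $\hat X$ is computed as before.

**Proposition 1:** In the modified mechanism, truthful behavior is a Nash equilibrium with nonnegative payoffs for every profile of types. Misreporting quality is strictly worse. As $\varepsilon\to0$, the requester's payoff tends to that of the posted mechanism.

If the requester has a trusted label $d_0$ of known quality $\theta_0>0$, as in [1, Sec. VI], it can use $d_0/\theta_0$ in place of $X$. All expected payoffs are then unchanged, so Lemma 2 applies for every $N\ge1$.

## VII. Conclusion and Future Work

For a balanced binary question, quality, cost, effort, and data can be elicited together at a constant fraction of the requester's optimal payoff. For one worker, lotteries are worth a factor of exactly $e$ in the worst case without subsidies, and an unbounded factor with them.

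We have not found the exact optimum, and we do not claim that the constants in Theorem 3 are tight. Removing the ground truth uses rare payments of order $1/\varepsilon$. Bounded fines, unbalanced questions, and larger label sets are not covered here.

## Appendix

### A. Proof of Lemma 1

Fix a report $t$. Suppose that the submitted label is $WX$, where the sign $W$ is independent of everything else and has mean $\theta$. The assignment probability does not depend on $W$. Conditioning on $W$ shows that the expected reward has the form $a(t)+b(t)\theta$, with $b(t)=0$ if $x(t)=0$.

Any type can report $t$ and toss a coin, which earns $a(t)$ at no cost. So every type's payoff is at least $a^*=\max\{0,\sup_ta(t)\}$. Lower the reward by $a^*$, and put

$$L_t(\theta)=\theta x(t)-b(t)\theta-a(t)+a^*.$$

Then $L_t(0)\ge0$. By truthfulness, each type prefers its own pair $(x(t),L_t)$ to the other pairs and to the null option. If $x(t)=0$, this forces $L_t=0$. Definition 2 gives $L_t\ge0$ on $\Theta$ in the subsidy-free case. ∎

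### B. Proof of Lemma 2

A worker cannot influence whether it is visited. Every non-null option has $f\ge0$. One with $b<0$ is worse than the null option for every type, so it is never selected.

Without effort, (3) has mean $-f\le0$. With effort, its mean is at most $b\theta-f$, with equality for the honest label. Thus any behavior under $(x,L)$ gives at most $\max\{0,sx-L(\theta)\}$. Truthful behavior attains the maximum of these values over the menu. ∎

### C. Proof of Lemma 3

Let $\tau=L(\theta)$. We may assume $\tau>2\lambda x$. Since $\tau\le sx$, we have $x>0$ and $s>2\lambda$. Put $\ell=\tau/s$ and $z_0=x-\ell\ge0$. Optimality of $(x,L)$ says that

$$L'(\theta)\ge s(x'-z_0)\quad\text{for all }(x',L')\in\mathcal M.\tag{5}$$

For $z\in[z_0,x)$, define

$$r(z)=\frac{s}{e\,\pi_z(\theta)}=\sup_{(x',L')\in\mathcal M:\ x'>z_0}\frac{s(x'-z)}{L'(\theta)}.$$

This function is convex and nonincreasing. The option $(x,L)$ and (5) give $(x-z)/\ell\le r(z)\le1$. Hence $r$ is continuous on $[z_0,x)$, and $r(z_0)=1$.

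The condition $\pi_z(\theta)\le s-\lambda$ is equivalent to $r(z)\ge\rho$, where $\rho=s/(e(s-\lambda))<1$. So the left side of the lemma is at least

$$s\int_{z_0}^x\frac{\mathbf 1[r(z)\ge\rho]}{r(z)}\,dz.\tag{6}$$

If $r\ge\rho$ throughout, then (6) is at least $s\ell=\tau$.

Otherwise $r(z_1)=\rho$ for some $z_1<x$. The lower bound on $r$ gives $z_1-z_0\ge(1-\rho)\ell$. On $[z_0,z_1]$, the function $r$ lies above $\rho$ and below its chord. Therefore (6) is at least

$$s(z_1-z_0)\frac{\ln(1/\rho)}{1-\rho}\ \ge\ \tau\big(1+\ln(1-\lambda/s)\big)\ \ge\ \tau-\frac{2\lambda\tau}{s}\ \ge\ \tau-2\lambda x.$$

The middle step uses $\lambda/s<1/2$. ∎

### D. Proof of Lemma 4

Write $V(\pi)$ for the left side of the lemma. We may assume that the expectation on the right side is positive. The function (4) is upper semicontinuous in $(z,\theta)$, and hence measurable. By Lemma 3 and Fubini's theorem, some $z$ satisfies

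$$V(\pi_z)\ge\tfrac1eE\big[(L_t(\theta)-2\lambda x(t))^+\big].$$

Call an affine function *admissible* if it is nonnegative on $\Theta\cup\{0\}$. We first find an infimum $\pi^*$ of admissible functions with $V(\pi^*)\ge(e/\kappa)V(\pi_z)$. In the subsidy-free case, take $\pi^*=\pi_z$.

*Log-concave cost.* Put $R(\theta,p)=pF(\theta-\lambda-p)$ for $p\ge0$, so that $V(\pi)=E[R(\theta,\pi(\theta))]$. If $R(\theta,\cdot)\equiv0$, set $m(\theta)=0$. Otherwise $R(\theta,\cdot)$ is upper semicontinuous, has bounded support, and is strictly log-concave where positive. It then has a unique maximizer $m(\theta)$, and it is monotone on each side of $m(\theta)$.

The function $m$ is nondecreasing. To see this, suppose that $\theta<\theta'$ have maximizers $m>m'$. Since $R$ is nondecreasing in $\theta$, both maxima are positive. Log-concavity of $F$ gives

$$R(\theta,m')R(\theta',m)\ge R(\theta,m)R(\theta',m'),$$

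which contradicts uniqueness.

Next, $\pi_z(\theta)/\theta$ is nonincreasing, because every margin has $L(0)\ge0$. Define

$$h(\theta)=\sup_{\theta'\in\Theta}\ \min\{\pi_z(\theta'),m(\theta')\}\cdot\min\{1,\theta/\theta'\}.$$

Terms with $\theta'\le\theta$ are at most $m(\theta)$, and terms with $\theta'\ge\theta$ are at most $\pi_z(\theta)$. Together with the term $\theta'=\theta$, this places $h(\theta)$ between $\pi_z(\theta)$ and $m(\theta)$. Hence $V(h)\ge V(\pi_z)$.

Also, $h$ is nondecreasing and $h(\theta)/\theta$ is nonincreasing. Consequently

$$\pi^*(\theta)=\inf_{\theta'\in\Theta}\tfrac12h(\theta')(1+\theta/\theta')$$

lies between $h/2$ and $h$. It follows that $V(\pi^*)\ge V(\pi_z)/2$.

*Finite menus.* In either case, choose a dense sequence $\ell_1,\ell_2,\dots$ in the family defining $\pi^*$. Put $\pi^{(n)}=(1-\epsilon)\min_{k\le n}\ell_k$. Wherever $\pi^*>0$, we eventually have $(1-\epsilon)\pi^*\le\pi^{(n)}\le\pi^*$. Fatou's lemma gives $\liminf_n V(\pi^{(n)})\ge(1-\epsilon)V(\pi^*)$. Take $\epsilon$ small and $n$ large. ∎

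### E. Proof of Theorem 1

For $N=1$, Lemma 1 bounds the payoff by $E[L_t(\theta)]$. Lemma 4 with $\lambda=0$ and Lemma 2 give both upper bounds. It remains to show that $e$ is tight.

Here and in Appendix F, we use unnormalized masses and describe a type by its quality and surplus. Multiplying all surpluses and margins by a small $\eta>0$ makes all costs nonnegative and changes no choice or ratio. By Lemma 1, a deterministic mechanism that assigns some type is described by a concave function $\pi$. An assigned type yields $\pi(\theta)\le s$, and every type with $\pi(\theta)<s$ is assigned.

*Step 1: Cells.* Fix $\gamma\in(0,1)$, an integer $k\ge2$, and $h>0$. For $0\le J<k$, put

$$y_J=\frac{\gamma^{-J-1}}{e\ln(1/\gamma)}.$$

Since $\max_{t>0}t\gamma^t=1/(e\ln(1/\gamma))$, we have

$$(J-j+1)\gamma^{-j}\le y_J\qquad(0\le j\le J).\tag{7}$$

To *split* a cell $C=[a,b)$, form the intervals $I_{C,j}=[b-\gamma^j|C|,\,b)$ for $0\le j<k$, and put $I_{C,k}=\emptyset$. The children of $C$ are the cells $C_J=I_{C,J}\setminus I_{C,J+1}$. The *load* of $C_J$ is the load of $C$ plus $y_J$.

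Start from $[0,1)$ with load zero, and split every cell whose load is below $h$. This process ends, and the final cells have loads in $[h,h+y_{k-1}]$. A split raises the average load over the cell by

$$\bar y=\frac{(k-1)(1-\gamma)+1}{\gamma e\ln(1/\gamma)}\le\frac{k+1/(1-\gamma)}{\gamma e}.$$

Hence $\sum_{C\text{ split}}|C|\ge h/\bar y$.

*Step 2: Types.* Number the split cells $n(C)=1,2,\dots$ by increasing right endpoint, with descendants first in a tie. Create a type $A=(C,j)$ for every split cell $C$ and every $j<k$. Write $I_{C,j}=[z_A,x_A)$ and $n_A=n(C)$. List the types by increasing $z_A$, with types of ancestor cells first in a tie.

Let $R$ be large and $\zeta\le1/2$ be small. The $m$th type $A=(C,j)$ in the list has

$$\theta_A=\zeta^m,\qquad s_A=\frac{R^{n_A}}{x_A-z_A},\qquad\text{mass }|C|R^{-n_A}.$$

Its mass times its surplus is $\gamma^{-j}$. We need two facts.

(i) If $x_B\le z_A$, then $B$ precedes $A$ and $n_B<n_A$. This is immediate.

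(ii) If $B$ precedes $A$ and $x_B>z_A$, then $n_B\ge n_A$. Both intervals contain $z_A$, so the two cells are nested. Suppose that $B$'s cell were a proper descendant of $A$'s. It would then lie inside $[z_A,x_A)$, which is a union of children of $A$'s cell. This would make $A$ precede $B$. So $B$'s cell is $A$'s cell or an ancestor of it.

*Step 3: Lotteries.* Fix $\epsilon\in(0,1/2)$. For each type $B$, offer the option $(x_B,L_B)$ with

$$L_B(\theta)=(1-2\epsilon)R^{n_B}+\epsilon\theta/\theta_B.$$

This menu is subsidy-free. Since $L_A(\theta_A)<R^{n_A}$, type $A$ gets more than $s_Az_A$ from its own option. It therefore chooses an option $B$ with $x_B>z_A$.

If $B=A$ or $B$ precedes $A$, then (ii) gives $L_B(\theta_A)\ge(1-2\epsilon)R^{n_A}$. If $B$ follows $A$, then $L_B(\theta_A)\ge\epsilon/\zeta$, which exceeds $R^{n_A}$ for small $\zeta$. So every type of cell $C$ contributes at least $(1-2\epsilon)|C|$, and

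$$\mathrm{OPT}_{\rm sf}\ge(1-2\epsilon)\,kh/\bar y.\tag{8}$$

*Step 4: Deterministic mechanisms.* Let $\pi$ be concave. Let $A^*$ be the first type with $\pi(\theta_{A^*})>0$; if there is none, the payoff is nonpositive. Call a type $A\ne A^*$ *active* if $R^{-1/2}s_A\le\pi(\theta_A)\le s_A$. If there are $T$ types, the inactive ones, including $A^*$, contribute at most $\gamma^{-k}(1+TR^{-1/2})$.

Let $B$ and $A$ be active, with $B$ preceding $A$. Then $\theta_A<\theta_B\le\zeta\theta_{A^*}$, and concavity gives

$$\pi(\theta_B)\ge(1-\zeta)\pi(\theta_A).\tag{9}$$

Suppose that their intervals are disjoint, and let $\ell$ be the shortest interval length. Fact (i) gives $s_B\le s_A/(R\ell)$, whereas (9) gives $s_B\ge s_A/(2\sqrt R)$. This is impossible for $R>4/\ell^2$. So the active intervals intersect pairwise, and they share a point $p$.

Consider a split cell $C$ with $p\in C_J$. Its active types have indices at most $J$ and equal masses. Let $j$ be the least active index. By (9) and (7), these types together contribute at most

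$$\frac{(J-j+1)\gamma^{-j}}{1-\zeta}\le\frac{y_J}{1-\zeta}.$$

The values $y_J$ for the split cells containing $p$ sum to the load of the final cell containing $p$. Thus

$$\mathrm{DET}\le\frac{h+y_{k-1}}{1-\zeta}+\gamma^{-k}(1+TR^{-1/2}).\tag{10}$$

Take $\gamma$ near $1$ and $\epsilon$ near $0$. Then take $k$, $h$, $R$, and $1/\zeta$ large, in that order. The ratio of the bounds (8) and (10) comes arbitrarily close to $e$. ∎

### F. Proof of Theorem 2

We first allow correlation. Write $\theta=1/2-\epsilon v$ with $\epsilon$ small, and regard margins as functions of $v$. Fix $M$, and put $W=2^{M+2}$ and $T=M+2W$. For $1\le n\le T$, type $n$ has

$$v_n=4^n,\qquad s_n=\begin{cases}2^n,&n\le M,\\2\cdot4^n,&n>M,\end{cases}\qquad\mu_n=1/s_n,$$

where $\mu_n$ is its mass. Type $0$ has $v_0=-D$, $s_0=0$, and $\mu_0=W/D$, where $D=Ws_T$. Note that $\sum_{n>M}\mu_nv_n=W$.

*Lotteries.* Offer the option $(1,v)$ and the options $\big(\tfrac12,\tfrac14(2^j+2^{-j}v)\big)$ for $1\le j\le M$. All these margins are positive for $v>0$, and in particular at $\theta=0$.

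For $1\le n\le M$, the option $j=n$ gives type $n$ payoff zero, and no option gives more. Each such type contributes $1/2$. The types $n>M$ choose $(1,v)$ and contribute $W$ in total. Type $0$ also chooses $(1,v)$ and contributes $-W$. The payoff is $M/2$.

*Deterministic mechanisms.* Let $\pi$ be concave in $v$. Let $m$ be the least index of a type that yields a positive amount. We may assume that $m$ exists and $1\le m<T$, since otherwise the payoff is at most $1$. For $n>m$, put

$$\sigma_n=\frac{(\pi(v_n)-\pi(v_m))^+}{v_n-v_m},\qquad\sigma=\sigma_{m+1}.$$

The $\sigma_n$ are nonincreasing, and $\pi(v_n)\le s_m+\sigma_nv_n$. Also $\sum_{n\ge m}\mu_ns_m\le2$. If $\sigma=0$, the payoff is therefore at most $2$.

If $\sigma>0$, concavity gives $\pi(-D)\le s_T-\sigma D$. Type $0$ yields $\min\{0,\pi(-D)\}$, so it contributes at most $1-W\sigma$. The payoff is then at most

$$3-W\sigma+\sum_{n>m,\ n\text{ assigned}}\sigma_n\mu_nv_n.$$

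There are three cases.

1) If $m\ge M$, the sum is at most $W\sigma$.
2) If $m<M$ and $\sigma_{M+1}\le\sigma/2$, the terms with $n>M$ total at most $W\sigma/2$. The others total at most $\sigma2^{M+1}=W\sigma/2$.
3) If $m<M$ and $\sigma_{M+1}>\sigma/2$, the terms with $n>M$ total at most $W\sigma$. An assigned type with $m<n\le M$ has $\frac34\sigma_nv_n\le s_n$ and $\sigma_n>\sigma/2$. So $\sigma2^n<8/3$, and these terms total less than $16/3$.

In every case the payoff is below $9$.

*Independence.* Scale surpluses and margins by $\eta<\epsilon/s_T$, so that $c_n=\theta_n-\eta s_n$ and $c_m>\theta_n$ whenever $m<n$. Give the pair $(\theta_n,c_m)$ the mass $\mu_n\delta^{m-n}$. This is a product measure whose diagonal is the instance above.

Pairs with $m<n$ have negative surplus and $v_n>0$. They reject our menu, and they yield at most zero in any menu. Pairs with $m>n$ have total mass $O(\delta)$. They yield at most $1$ in any menu and at least $-\eta D$ in ours. For small $\delta$, we obtain $\mathrm{OPT}\ge\eta M/3$ and $\mathrm{DET}\le10\eta$. Take $M>30K$. ∎

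### G. Proof of Lemma 5

Condition on the types and the requester's coins, and let $m$ be the current posterior mean of $X$. It starts at zero. At the end,

$$E[X\hat X]\le E|m|\le\lambda+E[H(m)].$$

It suffices to show that a label of quality $\theta$ raises $H(m)$ by at most $H(\theta)$ in conditional expectation. This is clear if $|m|=1$.

For $|m|<1$, the new mean $m'$ equals $(m\pm\theta)/(1\pm m\theta)$ with probability $(1\pm m\theta)/2$. For $|a|\le1$, this gives

$$\Delta(a):=E|m'-a|-|m-a|=\big(\theta(1-am)-|m-a|\big)^+.$$

The graph of $\Delta$ is a triangle of height $\theta(1-m^2)\le\theta$ and base $2\theta(1-m^2)/(1-m^2\theta^2)\le2\theta$. So for $y\ge0$, the set $\{\Delta>y\}$ has length at most $2(\theta-y)^+$.

Since $H(m)+\lambda=\frac1{2\Lambda}\int_{-\Lambda}^\Lambda|m-a|\,da$, the expected increase is

$$\frac1{2\Lambda}\int_{-\Lambda}^\Lambda\Delta(a)\,da\le\frac1\Lambda\int_0^\theta\min\{\Lambda,\theta-y\}\,dy=H(\theta).\qquad∎$$

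### H. Proof of Lemma 6

(a) Nobody is assigned with probability $\rho=\prod_i(1-a_i)\le e^{-\sum_ia_i}$. Every worker is visited with probability at least $\rho$, independently of its type. The payoff is therefore at least $\mu(1-\rho)+\rho\sum_iD_i$, which gives both bounds.

(b) Fix the types, and let $\Gamma$ be the value of $E[X\hat X]$ for the Bayes estimate. Put $Z=\min\{\sum\theta_i^2,\Lambda^2/6\}$, where the sum is over the assigned workers.

Adding noise to labels cannot increase $\Gamma$. So for a lower bound we may reduce the qualities until $\sum\theta_i^2=Z$. Let $\xi_i$ be independent uniform signs, and put $\alpha_i=\operatorname{artanh}\theta_i\ge\theta_i$. Then

$$\Gamma\ge\tfrac12E\Big|\prod(1+\theta_i\xi_i)-\prod(1-\theta_i\xi_i)\Big|=\prod\sqrt{1-\theta_i^2}\;E\Big|\sinh\sum\alpha_i\xi_i\Big|.$$

Szarek's inequality [19] states that $E|\sum\alpha_i\xi_i|\ge(\sum\alpha_i^2/2)^{1/2}$ for all real $\alpha_i$. Hence $\Gamma\ge\sqrt{Z(1-Z)/2}\ge\sqrt{5Z/12}$.

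Return to the true qualities, and put $y=6Z/\Lambda^2=\min\{1,\sum_{i=1}^Nw_i\}$. If $y<1$, the wages total $\Lambda y/12$. The payoff is then at least $\Lambda(\sqrt{5y/72}-y/12)\ge0.145\,\Lambda y$.

If $y=1$, the wages before the last assigned worker total at most $\Lambda/12$. That worker has quality at most $\Gamma$, so its wage is at most $H(\Gamma)$. Since $t-H(t)$ is nondecreasing and $\Gamma\ge\Lambda\sqrt{5/72}$, the payoff is at least

$$\Lambda\big(\sqrt{5/72}-5/144-1/12\big)>0.145\,\Lambda.$$

Finally, $E[y]\ge1-\prod_i(1-E[w_i])\ge1-e^{-\sum_iE[w_i]}$. ∎

### I. Proof of Theorem 3

Let $P$ be any number greater than $\mathrm{POST}$ in part (a), or greater than $\mathrm{SURE}$ in parts (b) and (c). Put $\Lambda=8P$ and $\lambda=4P$. If $\Lambda>1$, then $\mathrm{OPT}\le1<8P$, which suffices. So assume $\Lambda\le1$.

Take a benchmark mechanism with finite payoff and apply Lemma 1. For a given type, write $x$, $L$, and $u=sx-L\ge0$ for its assignment probability, margin, and payoff. By Lemma 5, the requester earns at most

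$$4P+\sum_iE[g_i],\qquad g=(H(\theta)-c)x-u=L-(\theta-H(\theta))x.\tag{11}$$

Define $\beta=\min\{H(\theta),\lambda\}\,\mathbf 1[c\le H(\theta)]$.

*Step 1: $\sum_iE[\beta_i]\le3P$.* The pooling mechanism earns less than $P$. Since $8\cdot0.145\,(1-e^{-2})>1$, Lemma 6(b) gives $\sum_iE[w_i]<2$.

Call an eligible type *strong* if $\theta\ge\Lambda/\sqrt6$. Its surplus is at least

$$\theta-H(\theta)\ge(1/\sqrt6-1/12)\Lambda>0.32\,\Lambda.$$

Apply Lemma 6(a) to the sure option with constant margin $0.32\,\Lambda$. Since $8\cdot0.32\,(1-e^{-1/2})>1$, the expected number of strong workers is below $1/2$.

Pointwise, $\beta\le\frac{\Lambda}{12}w+\frac{5\Lambda}{12}\mathbf 1[\text{strong}]$. Therefore $\sum_iE[\beta_i]\le\Lambda/6+5\Lambda/24=3P$.

*Step 2: Parts (b) and (c).* We have

$$g\le\beta+(L-2\lambda x)^+.$$

Indeed, an ineligible type has $g\le0$. An eligible type with $\theta\le\Lambda$ has $g\le H(\theta)=\beta$. An eligible type with $\theta>\Lambda$ has $g=L-\lambda x$ and $\beta=\lambda$.

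Take $\pi_i$ from Lemma 4, and offer worker $i$ the sure menu with margin $\lambda+\pi_i$. Since $\lambda>P$, Lemma 6(a) with $\mu=\lambda$ gives

$$\sum_iE\big[\pi_i\mathbf 1[\pi_i\le s_i-\lambda]\big]<P.$$

Letting $\delta\to0$ in Lemma 4, we get $\sum_iE[(L_i-2\lambda x_i)^+]\le\kappa P$. So (11) is at most $(7+\kappa)P$.

*Step 3: Part (a).* For each worker, choose increasing finite submenus $\mathcal M_n$ whose union is dense in $\mathcal M$. Offer the menu

$$\{(\tilde x,\ \lambda\tilde x+\tilde L/2):(\tilde x,\tilde L)\in\mathcal M_n\}.$$

For a fixed type, let $x'$ and $L'$ be the probability and the original margin of the option it now chooses. Comparing its old and new choices gives, as $n\to\infty$,

$$s(x'-x)\le L'-L\le2(s-\lambda)(x'-x)+o(1).\tag{12}$$

We claim that $g\le\beta+L'+o(1)$. There are three cases.

1) If $s<0$, then (12) gives $(2\lambda-s)(x'-x)\le o(1)$. Thus $x'-x\le o(1)$, and $L'\ge L-o(1)\ge g-o(1)$.
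2) If the type is eligible and $\theta>\Lambda$, combine twice the first inequality in (12) with the second. This gives $L'\ge L-2\lambda x-o(1)\ge g-\beta-o(1)$.
3) In all other cases, $s\ge0$ and $g\le\beta-u$. Moreover, $u\ge sx'-L'\ge-L'$.

This proves the claim.

Apply Lemma 6(a) with $\mu=\lambda$ and $D_i=E[L_i']/2$, offering nothing to workers with $D_i<0$. It gives $\sum_iE[L'_i]\le2P$ for every $n$. We have $L'\ge-\bar c-u$, and $u$ is integrable. Fatou's lemma and the claim now give $\sum_iE[g_i]\le3P+2P$. So (11) is at most $9P$.

Letting $P$ decrease to $\mathrm{POST}$ or $\mathrm{SURE}$ proves all three parts. ∎

### J. Proof of Proposition 1

Suppose that the other workers are truthful. The referee coin and the error of worker $j$ are independent of $X$ and of everything that worker $i$ sees or does. Hence $Y_i$ has conditional mean $X$, and worker $i$'s expected reward is as in (3).

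As a referee, worker $i$ gets $-\hat\theta^2$ without effort. With effort it gets at most

$$B\theta+\theta^2-(\theta-\hat\theta)^2-c,$$

with equality for the honest label. The maximum is positive and requires $\hat\theta=\theta$. When the worker is not a referee, Lemma 2 applies. Its role does not depend on its report, so truthful behavior is optimal, and strictly so in quality.

The accuracy of $\hat X$ is unchanged, and each worker's expected reward changes by $O(\varepsilon)$. ∎
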